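# The network source location problem: exact ground state entropy and the limits of the entropic cavity method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Raymond and Wong used an entropic cavity method to estimate the number of optimal source locations in the singlet regime, on random regular networks of degree $C\ge3$ with a fraction $\phi_s$ of surplus nodes. We prove matching lower and upper bounds on this number. The replica symmetric entropy is exact for $\phi_s>\phi_c=1-C^{C-2}/(C-1)^{C-1}$, whereas for $\phi_s<\phi_c$ the replica symmetric equations have no solution. For $\phi_s=0$ the ground states are the maximum independent sets of a random regular graph. In this case, using a recent theorem on the ground state energy, we prove that the homogeneous one-step replica symmetry breaking entropy is exact for every $C\ge20$. For $3\le C\le19$ the corresponding equations have no solution.

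## I. Introduction

The cavity method predicts both the optimal cost of a random optimization problem and the number of optimal solutions. The second prediction is harder to justify. One added link changes the cost by a bounded amount, but it may remove almost all ground states or replace them by different ones.

For the source location problem [2], Huang, Raymond and Wong [1] derived entropic cavity equations at the replica symmetric (RS) and one-step replica symmetry breaking (1RSB) levels, and iterated them numerically for degree $C=3$. When surplus nodes were scarce, they needed a cutoff on small cavity probabilities, and their enumerations of ground states suggested a gap to the 1RSB value. This leaves open whether the two entropy formulas can be improved, and how far they extend.

Here we show that one branching number $\kappa$ decides both questions, for the RS equations and for the homogeneous 1RSB equations without surplus nodes. If $\kappa<1$, the equations have a unique solution and it gives the true entropy. If $\kappa>1$, they have no solution. In particular, we obtain the exponential growth rate of the number of maximum independent sets of a random $C$-regular graph for every $C\ge20$. That part takes as input the value of the ground state energy [8, 9].

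Section II defines the model and reviews earlier work. Section III reduces the cavity equations to one recursion, states the results and decides when the recursion is solvable. Ground states are counted in Sec. IV, and Sec. V concludes. Two estimates are proved in the Appendices.

## II. The source location problem

Let $G$ be a uniformly random simple $C$-regular graph on $N$ nodes, with $C\ge3$ fixed, and put $k=C-1$. Each node is independently a *surplus* node with probability $\phi_s<1$, and *deficient* with probability $\rho=1-\phi_s$. Surplus nodes are sources. A deficient node is either converted into a source at cost $u^2/2$, or remains a *consumer* and must receive one unit of flow. Sources have unlimited supply, and each link costs half the square of its flow. We work throughout in the singlet regime
$$\frac1C<u^2<\frac{C+1}{C(C-1)}.$$

In this regime the optimal consumer sets are the maximum independent sets of the graph $H$ induced on the deficient nodes [1, 2]. Indeed, the least transportation cost for a consumer set is half the sum of $C^{-1-\text{length}}$ over all walks inside the set. Converting one of two adjacent consumers removes walks of total weight at least $2/(C-1)-1/C>u^2$. On the other hand, each isolated consumer saves $u^2/2-1/(2C)>0$.

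We write $\alpha(H)$ for the independence number and $\Omega_N$ for the number of ground states. "With high probability" (whp) refers to $N\to\infty$.

### A. Earlier results and related models

The RS ground state energy is given by leaf removal as long as no extensive core survives [5]. For $\phi_s=0$, Barbier et al. [6] predicted that the 1RSB energy is exact for $C\ge20$. It is a rigorous bound for every $C$ [7], and the bound can be improved for $C\le19$ [10]. Ding, Sly and Sun [8] proved exactness for large $C$, and a recent preprint [9] proves it for all $C\ge20$.

Entropic cavity equations for vertex covers go back to Zhou and Zhou [3], and divergent fields in such equations are discussed in Refs. [1, 4]. We know of no earlier proof of the RS entropy up to the leaf removal threshold, or of the 1RSB ground state entropy. The closest rigorous counts are those for random 2-SAT [12] and for regular NAE-SAT with long clauses [13].

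Several of our tools are borrowed:

- The description of ground states by frozen nodes and matched pairs appears in Refs. [8, 11]. The coarsening procedure and the first moment of frozen configurations come from Ref. [8].
- Extremal boundary conditions and forcing arguments were used for 2-SAT in Refs. [12, 14].
- Appendix A adapts the interpolation method of Refs. [7, 15, 16].

The main additions are the identity (6), the nonexistence argument and Lemma 6. The lemma replaces the large-degree estimates of Ref. [8] by a sharp bound on the number of frozen nodes.

We use three standard facts [17]. The pairing model is simple with probability bounded away from zero. For each fixed radius, whp all but $o(N)$ balls of $G$ are trees. A function of a uniform pairing that changes by $O(1)$ under a switching deviates from its mean by $\varepsilon N$ with exponentially small probability.

## III. The entropic cavity method

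### A. Recursion relation and entropy per node

A message of Ref. [1] consists of a probability $\psi\in[0,1]$ of the source state and a real cavity entropy $\Delta S$, which is needed only when $\psi=0$. A surplus node sends $\psi=1$. A deficient node with $k$ inputs sends

1. $\psi=0$ and $\Delta S=\sum_l\ln\psi_l$, if no input $\psi_l$ vanishes;
2. $\psi=[1+e^{-\Delta S_j}\prod_{l\ne j}\psi_l]^{-1}$, if only $\psi_j$ vanishes;
3. $\psi=1$ otherwise.

A *solution* is a law of messages that this rule reproduces from independent inputs, after case 1 is reweighted by a factor $\lambda$. The RS equations have $\lambda=1$. The *homogeneous* 1RSB equations have $\rho=1$, the same survey on every link, and $\lambda>1$. (In Ref. [1], $\lambda$ is written $e^{y\gamma}$.)

In both settings, the probability $q$ of case 1 is the unique root of
$$q=\frac{\rho\lambda(1-q)^k}{1+\rho(\lambda-1)(1-q)^k}.\tag{1}$$
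Put
$$x=\frac q{1-q},\quad t=\frac{x^2}{\lambda},\quad D=1+2x+t,\quad a=\frac xD,\quad \mu=\frac{Ct}{2D},\quad \theta=kt,\quad \kappa=k\theta .$$
Given $\psi>0$, case 2 has probability $\theta\in(0,1)$.

From now on $\psi$ has this conditional law on $(0,1]$. We write $\Pi_j$ for a product of $j$ independent copies of $\psi$, and primes denote independent copies. In case 1, $e^{\Delta S}$ has the law of $\Pi_k$. The cavity equations are therefore equivalent to
$$\psi\overset{d}{=}1-\epsilon w,\qquad w=\frac{\Pi_{k-1}}{\Pi_{k-1}+\Pi_k'},\tag{2}$$
where $\epsilon$ is an independent Bernoulli variable of mean $\theta$.

The entropy of Ref. [1] is the mean node shift minus $C/2$ times the mean link shift.

- The node shift is $\sum_l\ln\psi_l$ in case 1, $\ln[1+e^{-\Delta S_j}\prod_{l\neq j}\psi_l]$ in case 2, and zero otherwise, now with $C$ inputs. After reweighting, cases 1 and 2 have probabilities $a$ and $2\mu$.
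- The link shift is $\ln(e^{-\Delta S}+e^{-\Delta S'})$, reweighted by $1/\lambda$, if both messages vanish. Otherwise it is $\ln[1-(1-\psi)(1-\psi')]$. Two, one or no messages vanish with probabilities $t/D$, $2a$ and $1/D$.

The terms proportional to $\mathbb E\ln\psi$ cancel, and the prediction becomes
$$s=\mu\,\mathcal B(\theta),\qquad \mathcal B(\theta)=\mathbb E\ln(\Pi_k+\Pi_k')-k\theta\,\mathbb E\ln(1-ww').\tag{3}$$

At the 1RSB level, $\lambda>1$ is fixed by the vanishing of the complexity
$$\Sigma=\Psi-(a+\mu)\ln\lambda,\qquad \Psi=\ln Z_v-\frac C2\ln Z_e=\ln\frac\lambda x-\frac{k-1}2\ln D.\tag{4}$$
Here $Z_v=1+(\lambda-1)(1-q)^C$ and $Z_e=1-(1-1/\lambda)q^2$, and Eq. (1) gives $a=\lambda(1-q)^C/Z_v$. The zero is unique (Appendix B). We denote it by $x^*$ and write $\alpha^*=a+\mu$ for the predicted density of consumers. We shall use the following result.

**Energy theorem** (Ref. [9], Theorem 1.1; Ref. [8] for large $C$). *For $C\ge20$,*
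$$\alpha(G)/N\to\alpha^*\quad\text{in probability.}\tag{5}$$

### B. Main results

**Theorem 1.** *Let $C\ge3$ and $\phi_c=1-C^{C-2}/(C-1)^{C-1}$.*

*(a) If $\phi_c<\phi_s<1$, the RS equations have a unique solution, and $N^{-1}\ln\Omega_N$ converges in probability to its entropy (3).*

*(b) If $0\le\phi_s<\phi_c$, the RS equations have no solution.*

**Theorem 2.** *Let $\phi_s=0$, and consider the homogeneous 1RSB equations at zero complexity.*

*(a) If $C\ge20$, they have a unique solution, and $N^{-1}\ln\Omega_N$ converges in probability to its entropy (3).*

*(b) If $3\le C\le19$, they have no solution.*

Only the convergence in Theorem 2(a) uses Eq. (5).

In the RS case $\kappa=[kq/(1-q)]^2$, so $\kappa<1$ for $\phi_s>\phi_c$ and $\kappa>1$ for $\phi_s<\phi_c$. In the 1RSB case, Appendix B shows that $\kappa<1$ for $C\ge20$ and $\kappa>1$ for $C\le19$. The statements about solutions therefore follow from the next proposition.

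### C. Solvability of the recursion

**Proposition 3.** *Let $0<\theta<1$. Equation (2) has exactly one solution on $(0,1]$ if $\kappa<1$, and none if $\kappa>1$.*

*Proof.* We realize Eq. (2) on a random tree. A *slot* is empty with probability $1-\theta$. Otherwise it holds a link to one node of a new matched pair. That node has $k-1$ further slots, and its partner has $k$.

*The case $\kappa<1$.* Start with $\underline\psi=0$ and $\overline\psi=1$ on all slots, and iterate
$$\underline w=\frac{\underline\Pi_{k-1}}{\underline\Pi_{k-1}+\overline\Pi{}'_k},\qquad \overline w=\frac{\overline\Pi_{k-1}}{\overline\Pi_{k-1}+\underline\Pi{}'_k},\qquad \underline\psi=1-\epsilon\overline w,\qquad \overline\psi=1-\epsilon\underline w .$$
The intervals $[\underline\psi,\overline\psi]$ are nested. After $\ell$ steps they contain the output of the recursion from any boundary values at depth $\ell$ for which it is defined.

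Let $\tau$ count the pairs reached from a slot by always continuing through the partner's slots. This branching process has mean $\kappa<1$, so $\tau$ has an exponential tail. Since $1-w\ge\Pi_k'/2$, we have $\overline\psi\ge2^{-\tau}$ at all steps, and $\underline\psi\ge2^{-\tau}$ after more than $\tau$ steps. Thus the limits satisfy the displayed equations, and $\ln\underline\psi$ and $\ln\overline\psi$ are integrable.

For the limits, $\mathbb E\ln\overline\Pi_k=\kappa\,\mathbb E\ln(1-\underline w)$, and so
$$(1-\kappa)\,\mathbb E\ln(1-\underline w)=-\mathbb E\ln(\underline\Pi_{k-1}+\overline\Pi{}'_k).$$
Multiplying $\underline\Pi_{k-1}$ by one more independent factor $1-\epsilon'\overline w'$ multiplies the sum on the right by $1-\epsilon'\underline w\,\overline w'$. Hence
$$(1-\kappa)\,\mathbb E\ln(1-\underline w)=\theta\,\mathbb E\ln(1-\underline w\,\overline w')-\mathbb E\ln(\underline\Pi_k+\overline\Pi{}'_k).\tag{6}$$
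The same calculation holds with upper and lower bars exchanged, and this exchange leaves the right side unchanged. Since $\underline w\le\overline w$, it follows that $\underline w=\overline w$ almost surely. The common limit solves Eq. (2). Any solution can be used as the boundary law, so there is no other.

The laws at finite depth are continuous in $\theta$. The enclosing intervals and the bound by $\tau$ then show that both expectations in Eq. (3) are continuous on $[0,1/k)$.

*The case $\kappa>1$.* Suppose that a solution exists, and put $z=-\ln\psi$. Then
$$z\overset d=\epsilon\ln(1+e^h),\qquad h=\sum_{i=1}^kz_i-\sum_{i=1}^{k-1}z_i'.$$
The variable $Y=z-z'$ is symmetric, and it is not identically zero because $0<\theta<1$. Subtracting one more copy $z_k'$ and using $\ln(1+e^h)\ge h$ gives
$$\mathbb P(Y>c)\ge\theta\,\mathbb P(Y_1+\dots+Y_k>c)\qquad(c\ge0),$$
where the $Y_i$ are independent copies of $Y$. By symmetry the same holds for absolute values.

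Let $\chi$ be the characteristic function of $Y$, which is real, and let $\zeta$ be standard normal. Integrating the tail inequality against the increasing function $c\mapsto1-e^{-\eta^2c^2/2}$ yields
$$\mathbb E[1-\chi(\eta\zeta)]\ge\theta\,\mathbb E[1-\chi(\eta\zeta)^k].$$
For small $\eta$ the left side is at least a positive multiple of $\eta^2$. For any $k'<k$ we have $1-\chi^k\ge k'(1-\chi)$ in a neighborhood of zero, and $\eta\zeta$ leaves this neighborhood with probability $o(\eta^2)$. Letting $\eta\to0$ gives $\theta k'\le1$ for all $k'<k$, contradicting $\kappa>1$. ∎

A cutoff does not repair the second case. Suppose the output of Eq. (2) is replaced by its maximum with $\varepsilon$. The resulting fixed points have no limit law on $(0,1]$ along any sequence $\varepsilon\to0$, since such a limit would solve Eq. (2).

## IV. Counting the ground states

### A. Entropy of the bistable pairs

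A *pair system* $\Gamma$ is a graph with a perfect matching in which each node has at most $k$ other links, called *constraints*. A *selection* is an independent set containing one node of each pair. Let $Z(\Gamma)$ be the number of selections.

Let $\mathcal T_\theta$ be the tree of Sec. III C grown from a root pair with $2k$ slots. Local convergence to $\mathcal T_\theta$ means that the neighborhood of a uniformly chosen pair converges in law at every fixed depth. The tree has branching number $(2k-1)\theta$, so it can be infinite even when $\kappa<1$.

**Proposition 4.** *Let $k\theta<1$. If $\Gamma_n$ has $n$ pairs, has at least one selection, and converges locally to $\mathcal T_\theta$, then $n^{-1}\ln Z(\Gamma_n)\to\mathcal B(\theta)$.*

*Proof.* Selecting a node forces us to select the partner of each node joined to it by a constraint. Let $T(i)$ be the closure of $\{i\}$ under forcing. In $\mathcal T_\theta$ its size has an exponential tail, and it never contains a whole pair.

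*Removing exceptional pairs.* Call $i$ *bad* if $|T(i)|>L$ or $T(i)$ contains a whole pair. Let $L=L_n\to\infty$ sufficiently slowly. By local convergence there are then $o(n/L)$ bad nodes, and the sizes $|T(i)|$ of the other nodes are uniformly integrable.

Fix a selection. Take its nodes in the pairs that contain a bad node, and let $B$ be their closure under forcing. Then $B$ lies in the selection, and $|B|=o(n)$, since each bad node accounts for $O(L)$ elements. Delete the pairs that meet $B$, obtaining $\Gamma'$. No node of $\Gamma'$ is adjacent to $B$, so every selection of $\Gamma'$ extends by $B$. Hence
$$Z(\Gamma')\le Z(\Gamma_n)\le2^{|B|}Z(\Gamma').$$
We may therefore assume that there are no bad nodes.

Under this assumption, in any subsystem, a selection can be overwritten by the closure of a node $i$ to give a selection containing $i$. This map is at most $2^{|T(i)|}$-to-one. Consequently, adding one constraint or one pair changes $\ln Z$ by at most $|T(i)|\ln2$, for a suitable node $i$ in a pair involved. These changes are uniformly integrable.

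*Diluting constraints.* There are $(k\theta+o(1))n$ constraints. Keep each independently with probability $p$. The derivative of $\mathbb E\ln Z$ with respect to $p$ is the sum, over constraints $ij$, of
$$\mathbb E\ln[1-P(i\text{ and }j\text{ selected})],$$
where $P$ is uniform on the selections of the diluted system without $ij$.

Around a uniformly chosen constraint, the local limit consists of two independent branches with parameter $p\theta$. Condition on the states of the pairs at a large depth. The branches then become independent, and their marginals obey the recursion (2) with boundary values in $\{0,1\}$. The intervals in Proposition 3 shrink to points, so $P(i\text{ and }j\text{ selected})$ converges in law to $ww'$. Integrating over $p$ gives
$$\frac1n\ln Z(\Gamma_n)\to f(\theta):=\ln2+k\int_0^\theta\mathbb E_{\theta'}\ln(1-ww')\,d\theta'.\tag{7}$$

*Diluting pairs.* Now keep each pair with probability $p$. The resulting system has a selection and converges locally in probability to $\mathcal T_{p\theta}$. By Eq. (7), $n^{-1}\mathbb E\ln Z\to pf(p\theta)$.

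Adding a pair multiplies $Z$ by the sum, over its two nodes, of the probability that no neighbor of that node is selected. By the same conditioning argument this factor converges in law to $\Pi_k+\Pi_k'$. Therefore
$$pf(p\theta)=\int_0^p\mathbb E_{p'\theta}\ln(\Pi_k+\Pi_k')\,dp'.$$
Differentiating at $p=1$ and inserting $f'(\theta)$ from Eq. (7) gives $f(\theta)=\mathcal B(\theta)$. ∎

### B. Frozen patterns

A *pattern* $(F,M)$ consists of an independent set $F$ of $H$ and a matching $M$ of $H$ whose nodes are neither in $F$ nor adjacent to $F$. The matched nodes induce a pair system $\Gamma(M)$. A *defect* is an unmatched node of $H-F$ with fewer than two neighbors in $F$.

Given a ground state $I$, set $F_0=I$ and $M_0=\emptyset$. In round $r$, consider each $i\in F_{r-1}$ that is the only neighbor in $F_{r-1}$ of some deficient node. Match $i$ to one such node and remove it from $F_{r-1}$. This gives patterns $(F_r,M_r)$ with $|F_r|+|M_r|=|I|$. Every selection of $\Gamma(M_r)$, together with $F_r$, is a ground state, and $I$ is one of these.

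A node $i\in I\setminus F_r$ can be released by a *local exchange*. Replace $i$ by its partner, replace the other $I$-neighbors of that partner by their partners, and continue. Each step reaches nodes matched in earlier rounds, so the exchange stays within distance $2r-1$ of $i$. All inserted nodes are reached from $i$ by odd walks. If the ball of radius $2r$ around $i$ is a tree, they are mutually nonadjacent, and we obtain another ground state.

**Lemma 5.** *Fix $\delta>0$ and $R=\lceil2C/\delta\rceil$. Whp, for every ground state there is an $r<R$ such that $(F_r,M_r)$ has at most $\delta N$ defects.*

*Proof.* Choose $r<R$ with $|F_r\setminus F_{r+1}|\le N/R$. A defect with one neighbor in $F_r$ is adjacent to $F_r\setminus F_{r+1}$, so there are at most $\delta N/2$ of these.

Let $j$ be a defect with no neighbor in $F_r$. If its ball of radius $2r$ were a tree, we could release all its $I$-neighbors simultaneously and add $j$, contradicting the optimality of $I$. So there are $o(N)$ such defects. ∎

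Choose one such pattern for each ground state, and let $\mathcal P_\delta$ be the set of patterns obtained. Then
$$\max_{\mathcal P_\delta}Z(\Gamma(M))\le\Omega_N\le\sum_{\mathcal P_\delta}Z(\Gamma(M)).\tag{8}$$
Call a pattern *$\varepsilon$-typical* if $\big||M|/N-\mu\big|\le\varepsilon$ and the empirical law of its pair neighborhoods of depth $\lceil1/\varepsilon\rceil$ is within total variation distance $\varepsilon$ of that of $\mathcal T_\theta$. By Eq. (8) and Proposition 4, the limit $N^{-1}\ln\Omega_N\to\mu\mathcal B(\theta)$ follows from this property:

> (∗) For every $\varepsilon>0$ there is a $\delta>0$ such that whp $|\mathcal P_\delta|\le e^{\varepsilon N}$ and all members of $\mathcal P_\delta$ are $\varepsilon$-typical.

### C. Replica symmetric phase

Let $\phi_s>\phi_c$. Given a pattern, put $m_{i\to j}=1$ if $i\in F$ or $ij\in M$, and $m_{i\to j}=0$ otherwise. These messages determine the pattern. Unless $i$ is a defect, they satisfy
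$$m_{i\to j}=\mathbf 1\{i\text{ deficient}\}\prod_{l\in\partial i\setminus j}(1-m_{l\to i}).\tag{9}$$

On the infinite regular tree, the iterates of Eq. (9) started from all zeros and from all ones enclose all other iterates. The lower and upper probabilities of the value one converge to numbers $p_-\le p_+$ with $p_\pm=\rho(1-p_\mp)^k$. If $p_-<p_+$, write $(1-p_-)/(1-p_+)=e^{2b}$ with $b>0$. Solving for $\rho$ gives
$$\rho=\frac{\sinh b\,\sinh^{k-1}[(k+1)b]}{\sinh^k(kb)}>\frac{(k+1)^{k-1}}{k^k}=1-\phi_c,$$
by strict convexity of $\ln(\sinh b/b)$. This contradicts $\phi_s>\phi_c$. So the two iterates have a common limit, in which each message equals one with probability $q$.

In this limit, condition on a link having both messages equal to one, which has probability $q^2=2\mu/C$. Its $2k$ incoming branches are independent, each conditioned to send zero. The root of such a branch is matched exactly when it is deficient and receives precisely one nonzero message from below. This has conditional probability $\theta$. The same conditioning then recurs at its other $k-1$ branches and at the $k$ branches of its partner. The pair system is therefore $\mathcal T_\theta$.

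On $G$, a pattern message lies between the two $\ell$-th iterates whenever there is no defect within distance $\ell$. Take $\ell$ large and then $\delta$ small. Whp all patterns in $\mathcal P_\delta$ agree with one fixed $\ell$-th iterate outside an arbitrarily small fraction of the links. This bounds their number by $e^{\varepsilon N}$. Since the iterate is a local function of the graph and the node types, the law of large numbers also makes them $\varepsilon$-typical. This proves (∗) and Theorem 1. ∎

### D. One-step replica symmetry breaking phase

Let $\phi_s=0$ and $C\ge20$, and take all cavity parameters at $x^*$. Patterns are no longer determined locally. We first bound the number of frozen consumers from below, and then use a first moment calculation in the remaining range.

Appendix A proves that, if each node is put in a set $S$ independently with probability $\eta$, then
$$\mathbb E\,\lambda^{\alpha(G-S)}\le e^{o(N)}\,[1+(1-\eta)(\lambda-1)(1-q)^C]^N\,Z_e^{-CN/2}.\tag{10}$$

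**Lemma 6.** *For fixed $r$ and $\delta>0$, whp every ground state has $|F_r|\ge(a-\delta)N$.*

*Proof.* Put $\vartheta=1-1/\lambda$ and $W(G)=\mathbb E_S\lambda^{\alpha(G-S)}$. The square bracket in Eq. (10) equals $Z_v(1-\eta\vartheta a)$. By Markov's inequality, whp
$$\ln W\le N[\Psi-\eta\vartheta a+o(1)].$$

Now fix any ground state $I$. Change the law of $S$ by lowering the inclusion probability to $\eta/\lambda$ on $F_r$. The relative entropy of this change is
$$|F_r|\,[\eta(\vartheta-\lambda^{-1}\ln\lambda)+O(\eta^2)].$$
Apply the local exchange to every node of $S\cap(I\setminus F_r)$ that has a tree ball of radius $2r$ and no other node of $S$ within distance $4r$. These exchanges do not interfere, and they insert no node of $S$. Drop all other nodes of $S\cap I$.

Under the changed law, the resulting independent set of $G-S$ has mean size at least
$$|I|-\eta|F_r|/\lambda-O(\eta^2N)-o(N),$$
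with constants depending only on $C$ and $r$. Jensen's inequality gives
$$\ln W\ge|I|\ln\lambda-\eta\vartheta|F_r|-O(\eta^2N)-o(N).$$
By Eq. (5) and $\Sigma=0$, whp $|I|\ln\lambda=N\Psi+o(N)$. Comparing the two bounds gives $|F_r|/N\ge a-O(\eta)-o(1)$. It remains to choose $\eta$ small. ∎

Thus, whp, every pattern in $\mathcal P_\delta$ has
$$\big|\,|F|+|M|-\alpha^*N\big|\le\delta N,\qquad |M|\le(\mu+\delta)N.\tag{11}$$

We count such patterns in the pairing model. First suppose that there are no defects, $|M|=mN$ and $|F|=fN$, where $f=\alpha^*-m$ and $0\le m\le\mu$. Put
$$n_0=1-f-2m,\qquad e_1=2m/C,\qquad e_0=1-2f-e_1 .$$
Here $n_0$ is the fraction of unmatched nodes outside $F$. Among half-links, a fraction $e_1$ belongs to $M$, a fraction $f$ is attached to $F$, and a fraction $f$ points to $F$. The remaining fraction $e_0$ will be called *neutral*.

Let $g(\xi)=(1+\xi)^C-1-C\xi$. For every $\xi>0$, the expected number of patterns is at most
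$$\binom{N}{fN,\,2mN,\,n_0N}\,C^{2mN}\,\frac{g(\xi)^{n_0N}}{\xi^{CfN}}\cdot\frac{(CfN)!\,(Ce_1N-1)!!\,(Ce_0N-1)!!}{(CN-1)!!}.$$
By Stirling's formula this is $e^{N\Phi(m)+o(N)}$, where
$$\Phi(m)=kf\ln f-m\ln e_1-n_0\ln n_0+\frac C2e_0\ln e_0+n_0\ln g(\xi)-Cf\ln\xi.\tag{12}$$
We choose the minimizing value $\xi=\xi(m)$, determined by $\xi g'(\xi)/g(\xi)=Cf/n_0$.

**Lemma 7.** *$\Phi$ is strictly increasing on $[0,\mu]$, and $\Phi(\mu)=0$.*

*Proof.* For $\rho=1$, Eq. (1) reads $\lambda=x[(1+x)^k-1]$. We use it to regard $\lambda$, $t$, $\theta$ and $A=a+\mu$ as functions of $x$. The equation for $\xi$ is then $n_0/g(\xi)=f/\lambda(\xi)$.

At $m=\mu$ it is solved by $\xi=x^*$, and $(e_0,f,e_1)=(1,x^*,t)/D$. Substitution in Eq. (12) gives $\Phi(\mu)=\Sigma=0$.

The function $\xi g'/g$ increases from $2$ to $C$. Since $\alpha^*<1/2$, the ratio $f/n_0$ is less than one and decreases with $m$. Hence $\xi(m)$ is well defined and continuous on $[0,\mu]$, and $\xi>x^*$ for $m<\mu$.

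Set
$$U=\frac{e_0\xi}{f},\qquad V=\frac{e_1\lambda(\xi)}{f\xi}.$$
The identities $e_0=n_0-f+ke_1$ and $g=\lambda+\lambda/\xi-k\xi$ give $U=1-\theta(\xi)(1-V)$. Differentiating Eq. (12), we find
$$\Phi'(m)=k\ln[1-\theta(\xi)(1-V)]-\ln V.\tag{13}$$

If $V=1$ for some $m<\mu$, then also $U=1$. This forces $(e_0,f,e_1)$ to be proportional to $(1,\xi,t(\xi))$, and so $A(\xi)=\alpha^*$. That is impossible, because $A$ is strictly increasing beyond $x^*$ (Appendix B). Since $V\to0$ as $m\to0$, we have $V<1$ throughout $(0,\mu)$.

Finally, $k\theta(\xi)<\kappa<1$, and therefore
$$[1-\theta(\xi)(1-V)]^k\ge1-k\theta(\xi)(1-V)>V.$$
So $\Phi'>0$ on $(0,\mu)$. ∎

Now allow $j\le\delta N$ defects and the deviations in Eq. (11). The factor $g^{n_0N}$ is replaced by at most $\sum_j\binom Nj(1+C\xi)^jg^{n_0N-j}$. Use $\xi=\xi(\min\{m,\mu\})$, which stays in a compact subset of $(0,\infty)$. By uniform continuity, the expected number of patterns with given sizes is at most
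$$\exp\{N[\Phi(\min\{m,\mu\})+\omega(\delta)+o(1)]\},\qquad \omega(\delta)\to0\ \text{ as }\delta\to0.\tag{14}$$
There are $O(N^2)$ choices of sizes. For small $\delta$, Lemma 7 and Markov's inequality give $|\mathcal P_\delta|\le e^{\varepsilon N}$ whp. They also exclude $m<\mu-\varepsilon'$, for any $\varepsilon'>0$ fixed before $\delta$.

It remains to identify the neighborhoods. Given the labels of all nodes and half-links, the neutral half-links are paired uniformly. The fraction of them attached to matched nodes is $ke_1/e_0$, which is close to $\theta$ when $\varepsilon'$ and $\delta$ are small. Exploring the pairing shows that the mean neighborhood law of $\Gamma(M)$ is then within $\varepsilon/2$ of that of $\mathcal T_\theta$.

By concentration for pairings, the pattern fails to be $\varepsilon$-typical with conditional probability at most $e^{-cN}$, where $c>0$ depends only on $C$ and $\varepsilon$. Choose $\delta$ so that $\omega(\delta)<c$. By Eq. (14), the expected number of atypical patterns tends to zero. These conclusions persist on conditioning the graph to be simple. This proves (∗) and Theorem 2. ∎

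## V. Conclusion

The entropy formulas of Ref. [1] cannot be improved in the RS phase, or at the 1RSB level for $\phi_s=0$ and $C\ge20$. In the second case, Eq. (8) shows that the frozen pattern of any single ground state already carries the full entropy.

The same equations cannot be continued past these ranges. For $C=3$ we have $\phi_c=1/4$. Below this value the RS equations have no solution without a cutoff, and the same is true of the homogeneous 1RSB equations at $\phi_s=0$.

We have not treated the point $\phi_s=\phi_c$, or the 1RSB equations for $0<\phi_s<\phi_c$, whose surveys vary from link to link. The true entropy in that range remains open, as it does for $\phi_s=0$ and $C\le19$.

## Appendix A: An interpolation bound

We prove Eq. (10) in the pairing model, where a loop excludes its node from every independent set. Conditioning on simplicity costs a constant factor. The random walk below follows Salez [16].

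Start with $N$ nodes carrying $C$ half-links each, and forbid the nodes of $S$. Form $j$ random links, and put a *test* on $l$ further random half-links. Each test independently forbids its node with probability $q$. Define
$$Q(j,l)=\ln\mathbb E\lambda^\alpha+j\ln Z_e,$$
where $\alpha$ is the independence number on the allowed nodes.

Let $X$ be the fraction of unused half-links whose node belongs to every maximum independent set. Write $\langle\cdot\rangle$ for the average weighted by $\lambda^\alpha$, and put $\vartheta=1-1/\lambda$.

A new test multiplies $\mathbb E\lambda^\alpha$ by $1-\vartheta q\langle X\rangle$. A new link lowers $\alpha$ by one exactly when both its ends belong to every maximum independent set. If at least $L$ half-links are unused, it therefore multiplies $\mathbb E\lambda^\alpha$ by $1-\vartheta\langle X^2\rangle+O(1/L)$. Since
$$(1-\vartheta\langle X^2\rangle)(1-\vartheta q^2)\le(1-\vartheta q\langle X\rangle)^2,$$
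we obtain
$$\tfrac12[Q(j+1,l)+Q(j,l)]\le Q(j,l+1)+O(1/L).\tag{A1}$$

Take $L=\lceil N^{2/3}\rceil$ and start at $(j,l)=(0,CN-2L)$. At each step decrease $l$ by one, and increase $j$ by one with probability $1/2$. The number of unused half-links performs a simple random walk. It stays in $[L,3L]$ until $l=0$, except with probability at most $2e^{-cN^{1/3}}$.

Stop the walk if it leaves this interval, and sum Eq. (A1). We have $|Q|=O(N)$, and a unit change of either argument changes $Q$ by $O(1)$. Hence
$$Q(CN/2,0)\le Q(0,CN)+O(N^{2/3}).$$
At $(0,CN)$ the nodes are independent, and each is allowed with probability $(1-\eta)(1-q)^C$. This gives Eq. (10).

## Appendix B: The threshold degree

Let $\rho=1$ and $P(x)=[(1+x)^k-1]/x$. Then $\lambda=x^2P$ is increasing, $\kappa=k^2/P$ is decreasing, and $A=a+\mu$ satisfies
$$1-2A=\frac{P-k}{(1+2x)P+1}.$$
This ratio is positive and tends to zero as $x\to0$ and as $x\to\infty$.

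For $0<c<1$, the polynomial $c[(1+2x)P+1]-(P-k)$ has a positive constant term. Its other coefficients, $2c\binom kj-(1-c)\binom k{j+1}$ for $1\le j\le k$, change sign at most once. By Descartes' rule, $A$ takes each value at most twice. So $A$ first strictly decreases and then strictly increases.

The first expression for $\Psi$ in Eq. (4) is stationary in $q$, which gives $d\Psi=A\,d\ln\lambda$ and $d\Sigma=-\ln\lambda\,dA$. Also, $\Sigma=0$ at $\lambda=1$, and $\Sigma\to-\frac{k-1}2\ln2$ as $x\to\infty$. Thus a zero $x^*$ with $\lambda>1$ is unique and lies on the increasing branch of $A$. In the range $\lambda>1$, the complexity is positive before $x^*$ and negative after it.

Let $x_1=v/k$ be the point where $\kappa=1$, so that
$$(1+v/k)^k=1+kv.\tag{B1}$$
There $\lambda=v^2>1$. Consequently $\kappa(x^*)<1$ if $\Sigma_1:=\Sigma(x_1)>0$, and $\kappa(x^*)>1$ if $\Sigma_1<0$. With $D=1+2v/k+1/k^2$,
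$$\Sigma_1=\ln(kv)-\frac{k-1}2\ln D-\frac{2v+1+1/k}{kD}\ln v.\tag{B2}$$

For $k\le26$, numerical evaluation of Eqs. (B1) and (B2) gives the following values of $10^4\Sigma_1$, rounded to integers. The sign changes between $k=18$ and $k=19$.

| $k$ | $10^4\Sigma_1$, in order of increasing $k$ |
|---|---|
| 2 to 10 | −39, −63, −74, −78, −77, −74, −69, −62, −56 |
| 11 to 18 | −48, −41, −34, −27, −20, −14, −7, −1 |
| 19 to 26 | 5, 11, 16, 21, 26, 31, 35, 39 |

For $k\ge27$, use Eq. (B1) and $(1+v/k)^2=D+(v^2-1)/k^2$ to write
$$kD\Sigma_1=\frac{k^2D}2\ln\Big(1+\frac{v^2-1}{k^2D}\Big)+\frac k2D\ln D-kD\ln\Big(1+\frac1{kv}\Big)-\Big(2v+1+\frac1k\Big)\ln v .$$
We apply $z-z^2/2\le\ln(1+z)\le z$ and $D\ln D\ge d+d^2/2-d^3/6+1/k^2$, where $d=2v/k$. This gives
$$kD\Sigma_1\ge J:=J_0+J_1/k-J_2/k^2,$$
with
$$J_0=\frac{v^2-1}2+v-\frac1v-(2v+1)\ln v,\qquad J_1=v^2-\frac32-\ln v,\qquad J_2=\frac{(v^2-1)^2}4+\frac{2v^3}3+\frac1v .$$

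For fixed $v\in[5.5,6.1]$, the ratio of the left side of Eq. (B1) to the right side decreases in $k\ge27$, since its logarithmic derivative is at most $v^2/(2k^2)-1/(k+1)<0$. Evaluating this ratio at $k=27,34,50$ shows that the root satisfies $v>5.5$ for $k\ge27$, $v>5.7$ for $k\ge34$ and $v>6$ for $k\ge50$. It also shows that $v<6.1$ for $27\le k\le50$.

*The range $27\le k\le49$.* On $5.5\le v\le6.1$ we have $J_0'>0$ and $J_1'\ge1.96v>J_2'/k$, so $J$ increases with $v$. It is also concave in $1/k$. It therefore suffices to check $(v,k)=(5.5,27)$, $(5.5,33)$, $(5.7,34)$ and $(5.7,49)$. There $J$ exceeds $0.04$, $0.007$, $0.22$ and $0.12$, respectively.

*The range $k\ge50$.* Here $J_0\ge J_0(6)>0.04$. Equation (B1) gives $kv\ge\binom k4x_1^4+\binom k5x_1^5\ge0.46v^3$. Since $J_2\le0.37v^4$, we get $J_2/k<0.9v^2\le J_1$, and again $J>0$.

Hence $\kappa(x^*)>1$ for $3\le C\le19$, and $\kappa(x^*)<1$ for all $C\ge20$.
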